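# The cost of approximate controllability for focusing heat equations in one space dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider $\partial_tu-\partial_{xx}u=|u|^{p-1}u+h\cdot1_\omega$, $p>1$, on an interval with Dirichlet conditions. From any initial state in $H_0^1$ and in any time, every target in a ball of $H_0^1$ is reached within $\varepsilon$ in $L^2$ by a control whose $L^2$ norm is $O(\varepsilon^{-(p+1)/(p-1)})$. If $\omega$ is not dense, this order is exact for the worst target. The cost is thus polynomial, whereas it is exponential for the linear heat equation. The method covers a class of odd superlinear sources. For $u\ln^q(1+|u|)$ with $q>2$ and $\omega$ not dense, the logarithm of the worst-case cost has exact order $\varepsilon^{-2/q}$.

## 1. Introduction and main result

This paper shows that a nonlinearity which causes blow-up can make the heat equation much cheaper to control, and determines by how much. The argument has three ingredients. A family of Lyapunov functionals shows that $N$ large oscillations, created in the control region, spread over the whole interval. The Sturm theorem on zeros then describes the state when these oscillations have almost died out. Finally, a degree argument tunes their heights so that what they leave behind is the target.

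Let $\Omega=(0,1)$, let $\omega\subset\Omega$ be open and non-empty, and let $T>0$. We consider bounded solutions of
$$
\left\{\begin{array}{ll}
\partial_tu-\partial_{xx}u+f(u)=h\cdot1_\omega&\text{in }\Omega\times(0,T),\\
u=0&\text{on }\partial\Omega\times(0,T),\\
u(\cdot,0)=u_o&\text{in }\Omega .
\end{array}\right.\tag{1.1}
$$
Given $u_o\in H_0^1(\Omega)$ and $M>0$, the cost of approximate controllability is
$$
\mathcal C(\varepsilon)=\sup_{u_d\in H_0^1(\Omega),\ \|u_d'\|_{L^2}\le M}\ \inf\left\{\|h\|_{L^2(\omega\times(0,T))}\ :\ \|u(\cdot,T)-u_d\|_{L^2(\Omega)}\le\varepsilon\right\}.
$$

For the linear equation, the cost was studied in [FCZ1] and bounded by $e^{C/\varepsilon}$ in [P1]. Exponential growth cannot be avoided in that case (see [FCZ1], [KRS] and the last remark below). Approximate controllability holds for globally Lipschitz $f$ [FPZ] and, under mild further assumptions, for $f(s)=o(|s|\ln^{3/2}|s|)$ [FCZ2]. Phung [P2] addressed the cost in the semilinear case. He obtained the bound $\exp(e^{C/\varepsilon})$ for $f(s)=o(|s|\sqrt{\ln|s|})$, and indicated the bound $e^{C/\varepsilon^2}$ for a smaller class. These works treat the nonlinearity as a potential, which can only worsen the linear estimate.

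Faster growth has been treated recently. Null controllability in any time holds for $f(s)=Ks\ln^q(2+|s|)$ when $1<q<2$ [LB] and when $q=2$ [CEM]. It fails in small time for the dissipative sign when $q>2$ [AT]. The work closest to ours is by Lü and Wang [LW], who proved global exact controllability to trajectories for $f(s)=-s^3$ on an interval, with a boundary control. Their Proposition 2.1 is an approximation result, proved by contradiction and stated without a rate. To our knowledge, no estimate of $\mathcal C(\varepsilon)$ was known for a power nonlinearity.

We take $f=-g$, where $g\in C^1(\mathbb R)$ is odd and satisfies, for some $p>1$,
$$
0<g(s)<sg'(s)\le p\,g(s)\quad\text{for }s>0,\qquad\lim_{s\to+\infty}\frac{g(s)}{s\ln s}=+\infty .\tag{1.2}
$$
For large $k$, define $A(k)>0$ and $\Lambda(k)$ by
$$
\frac{g(A(k))}{A(k)}=k^2,\qquad\Lambda(k)=kA(k).
$$
Up to multiplying $k$ by a bounded factor, $\Lambda(k)$ is the maximal slope of the steady state with $k$ nodal intervals.

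**Theorem .-** *Let $f=-g$, with $g\in C^1(\mathbb R)$ odd and satisfying (1.2). Let $T>0$, $M>0$ and $u_o\in H_0^1(\Omega)$. There are $c,C>0$, independent of $\varepsilon$, such that the following holds for all small $\varepsilon>0$.*

*(i) One has $\mathcal C(\varepsilon)\le\Lambda(C/\varepsilon)$.*

*(ii) Suppose that $\overline\omega\ne[0,1]$. Suppose also either that $sg'(s)\ge p_og(s)$ for some $p_o>1$ and all $s>0$, or that $g(s)=s\ln^q(1+|s|)$ with $q>2$. Then $\mathcal C(\varepsilon)\ge\Lambda(c/\varepsilon)$.*

*In particular, when $\overline\omega\neq[0,1]$,*
$$
c\,\varepsilon^{-\frac{p+1}{p-1}}\le\mathcal C(\varepsilon)\le C\,\varepsilon^{-\frac{p+1}{p-1}}\qquad\text{for }f(s)=-|s|^{p-1}s,\quad p>1,
$$
$$
\exp\left(c\,\varepsilon^{-2/q}\right)\le\mathcal C(\varepsilon)\le\exp\left(C\varepsilon^{-2/q}\right)\qquad\text{for }f(s)=-s\ln^q(1+|s|),\quad q>2 .
$$

For the cubic equation the cost is therefore of order $\varepsilon^{-2}$. No smallness of the data is required, and the uncontrolled solution may blow up before time $T$.

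**Remark .-** Three features of the proof already appear in [LW] for the cubic equation: the family of bumps with disjoint supports, the energy estimate for this family, and the spreading of the amplitude. In [LW] the spreading comes from a limiting linear heat equation. Here it comes from a direct inequality, based on the functionals of Zelenyak [Z] and similar in spirit to Moser's logarithmic estimate. Step 4 is modelled on the classical zero-counting proofs of Bernstein's inequality and of Kolmogorov's comparison theorem. The use of a short control time and of the topological degree follows [FCZ2] and [P2], although our degree is finite-dimensional.

## 2. Proof of Theorem

Steps 1 to 6 prove (i), and Step 7 proves (ii).

We write $\|\cdot\|$ for the norm of $L^2(\Omega)$, and $P_n$ for the orthogonal projection onto the span of $\sin(\pi jx)$, $1\le j\le n$. Functions on $\Omega$ are extended to odd functions on $\mathbb T=\mathbb R/2\mathbb Z$. The number of zeros in $\mathbb T$ of a function $z$ is denoted by $Z(z)$. A *free solution* is a solution of $u_t=u_{xx}+g(u)$. Bounded free solutions are classical for positive time, with $u_{xt}\in L^2_{loc}$.

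### Step 1 .- Preliminaries on steady states and on the counting of zeros

Set $\gamma(s)=g(s)/s$, $G(s)=\int_0^sg$, and
$$
H[z]=\tfrac12z'^2+G(z),\qquad E(z)=\int_\Omega\left(\tfrac12z'^2-G(z)\right)dx .
$$
By (1.2), $\gamma$ increases on $(0,\infty)$, and for $s>0$ and $\lambda\ge1$,
$$
\frac{s^2\gamma(s)}{p+1}\le G(s)\le\frac{s^2\gamma(s)}2,\qquad\gamma(\lambda s)\le\lambda^{p-1}\gamma(s),\qquad\lambda^2G(s)\le G(\lambda s)\le\lambda^{p+1}G(s).\tag{2.1}
$$
Hence $G(A(k))$ is comparable to $\Lambda(k)^2$, and $A(k)\ge ck^{2/(p-1)}$ for large $k$. Also $\lambda\Lambda(k)\le\Lambda(\lambda k)$, so constant factors can be moved inside $\Lambda$. We do this without comment. By the maximum principle, free solutions satisfy
$$
\|u(t)\|_\infty\le\|u(0)\|_\infty\exp\int_0^t\gamma(\|u(s)\|_\infty)\,ds .\tag{2.2}
$$

The following form of the Sturm theorem is due to Matano [M] and Angenent [A]. It applies to the difference of two bounded free solutions.

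**Theorem (Sturm) .-** *Let $V$ be bounded. Let $v$ be a continuous solution of $v_t=v_{xx}+Vv$ for $t_1\le t\le t_2$, where $t_1<t_2$ and $v(t_1)\not\equiv0$. Assume that $x$ ranges either over $\mathbb T$, or over $[0,1]$ with $v(0,t)v(1,t)\ne0$ for all $t$. Then the number of zeros of $v(t_2)$ is finite, and is at most the number of sign changes of $v(t_1)$.*

**Lemma 1 .-** *If $z_1,z_2\in C^1(\mathbb T)$ and $H[z_2]<H[z_1]$ everywhere, then $Z(z_1-z_2)=Z(z_1)$.*

*Proof.* For $\theta\in[0,1]$ we have $H[\theta z_2]<H[z_1]$. So $z_1-\theta z_2$ has only simple zeros, and their number does not depend on $\theta$. ∎

**Lemma 2 .-** *Let $z\in H^2\cap H_0^1(\Omega)$ and $F=z''+g(z)$. Then*
$$
\max\sqrt{H[z]}-\min\sqrt{H[z]}\le\|F\|/\sqrt2 .\tag{2.3}
$$
*Suppose that $\max H[z]=G(a)\ge2\|F\|^2$ with $a>0$. Then $\min H[z]\ge G(a)/4$, and every nodal interval of $z$ has length at most $C\gamma(a)^{-1/2}$, where $C$ depends only on $p$.*

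*Proof.* The identity $H[z]'=z'F$ gives (2.3), and hence the bound on $\min H[z]$. We have $|z|\le a$ and $|z'|\le\sqrt{2G(a)}$. Integrating the equation over a nodal interval $I$ gives $\int_I|g(z)|\le4\sqrt{G(a)}$. Consequently
$$
\int_Iz'^2=\int_Iz\,(g(z)-F)\le5a\sqrt{G(a)},\qquad\int_IG(z)\le2a\sqrt{G(a)} .
$$
Thus $|I|\,G(a)/4\le5a\sqrt{G(a)}$, and (2.1) concludes. ∎

For $a>0$, let $\varphi_a$ solve $\varphi''+g(\varphi)=0$ with $\varphi(0)=0$ and $\varphi'(0)=\sqrt{2G(a)}$. It has amplitude $a$, and $H[\varphi_a]=G(a)$. Put
$$
\Theta_a(s)=\int_0^s\frac{1_{|\xi|<a}\,d\xi}{\sqrt{2(G(a)-G(\xi))}},\qquad\ell(a)=2\Theta_a(a).
$$
Then $\varphi_a(x+\ell(a))=-\varphi_a(x)$, and $\Theta_a$ inverts $\varphi_a$ on $[-\ell(a)/2,\ell(a)/2]$. The function $\ell$ is continuous. By (2.1), the quotient $(G(a)-G(\xi))/(a^2-\xi^2)$ lies between $\gamma(a)/(p+1)$ and $\gamma(a)/2$ for $|\xi|<a$. Therefore
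$$
\pi^2\le\ell(a)^2\gamma(a)\le p\pi^2 .\tag{2.4}
$$

A *wave of width $l$* is a free solution on $\mathbb R$ that is odd, is positive on $(0,l)$, and satisfies $\Psi(x+l,t)=-\Psi(x,t)$. The equation preserves these properties. Translates in $x$ or $t$ of such solutions are also called waves.

**Lemma 3 .-** *Let $\Psi$ be a wave of width $l$ with $\|\Psi(0)\|_\infty\le a$ and $l^2\gamma(2a)\le3$. Then $\Psi$ is global, and $\|\Psi(t)\|_\infty\le2ae^{-t/l^2}$.*

*Proof.* On $(0,l)$, the function $2ae^{-t/l^2}\cos(2x/l-1)$ is a positive supersolution which exceeds $a$ at $t=0$. ∎

### Step 2 .- Choice of $T'$ and of a family with $N$ parameters

Let $r=\max(1,\|u_o\|_\infty)$. Choose $T'$ such that $T/T'$ is an integer and $T'\gamma(2r)<\ln2$. By (2.2), a free solution initially bounded by $r$ stays bounded by $2r$ during a time $T'$. We shall prove the following statement.

**Proposition .-** *Let $u_o\in H_0^1(\Omega)$ with $\|u_o\|_\infty\le r$. There are $c,C,N_o>0$ with the following property. For every integer $N\ge N_o$ and every $u_d\in H_0^1(\Omega)$ with $\|u_d'\|\le M$, there are an integer $n\ge cN$ and a control $h$ such that*
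$$
\|h\|_{L^2(\omega\times(0,T'))}\le\Lambda(CN),\qquad\|u(T')-P_nu_d\|_\infty\le1/N .
$$

This implies (i). Indeed, cut $(0,T)$ into intervals of length $T'$. On each of them except the last, use the Proposition with target $0$ and a fixed $N$. The state at the end of each such interval is bounded by $1\le r$, and nothing so far depends on $\varepsilon$ or $u_d$. On the last interval, use the target $u_d$. Since $\|u_d-P_nu_d\|\le M/(\pi n)$, the final error is at most $C/N$, and we take $N$ of order $1/\varepsilon$.

We now set up the proof of the Proposition. Take an interval $\omega'\Subset\omega$ and $\chi\in C_c^\infty(\omega)$, with $0\le\chi\le1$ and $\chi=1$ on $\omega'$. Let $\bar u$ be the free solution starting from $u_o$. Let $w$ be the free solution starting from
$$
w_o=(1-\chi)\,\bar u(T'/3).
$$
On $[0,T']$ we have $|w|\le2r$, and $H[w]$ is bounded.

Fix $\beta\in C_c^\infty(0,1)$ which rises monotonically from $0$ to $1$ and then falls monotonically to $0$. Divide $\omega'$ into $N$ equal intervals. Let $\beta_1,\dots,\beta_N$ be the rescaled copies of $\beta$ on these intervals, numbered from left to right. For $y\in\mathbb R^N$, let $u^y$ be the free solution with
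$$
u^y(0)=w_o+\sum_{j=1}^N(-1)^{j-1}y_j\beta_j .
$$
If $y\ne0$, the Sturm theorem gives
$$
Z(u^y(t)-w(t))\le2N\qquad\text{for }t>0.\tag{2.5}
$$
In particular, for $t\geq 0$, the function $u^y(t)-w(t)$ changes sign at most $N-1$ times in $\Omega$.

Let $S\in[T'/3,2T'/3]$ and $R>1$; both will be fixed later. Put
$$
b=N^{1/(2p)},\qquad B=Rb .
$$
In Steps 2 to 4, the constants do not depend on $N$, $R$, $S$ or $y$. The integer $N$ is assumed larger than a threshold which may depend on $R$. In particular $b>4r$. Note also that $B=o(A(cN))$ for each $c>0$.

We call $z\in C([0,1])$ *admissible* if $\|z\|_\infty\le B$ and there are points $0<\xi_1<\dots<\xi_N<1$ with $(-1)^{j-1}z(\xi_j)\ge b$. Define
$$
\mathcal K=\left\{(t,y)\in[0,S]\times\mathbb R^N:\ u^y\text{ exists on }[0,t]\text{ and }u^y(t)\text{ is admissible}\right\}.
$$

**Lemma 4 .-** *The set $\mathcal K$ is compact. For $(t,y)\in\mathcal K$ and $u=u^y$,*
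$$
\int_0^t\|u_t\|^2ds+\frac1N\sum_{j=1}^N\left(N^2y_j^2+G(y_j)\right)\le\Lambda(CN)^2,\tag{2.6}
$$
$$
\max H[u(s)]\le2\|u_t(s)\|^2+\Lambda(CN)^2\qquad\text{for }0<s\le t.\tag{2.7}
$$

*Proof.* By (2.1), $N\,E(y_j\beta_j)\le CN^2y_j^2-cG(y_j)$. Moreover $(C+1)N^2y_j^2\le\frac c2G(y_j)$ as soon as $|y_j|\ge A(C'N)$, for a suitable $C'$. Hence, for all $y_j$,
$$
N\,E(y_j\beta_j)\le\Lambda(CN)^2-N^2y_j^2-\tfrac c2G(y_j).
$$
The energy identity reads
$$
\int_0^t\|u_t\|^2ds=E(w_o)+\sum_jE(y_j\beta_j)-E(u(t)).
$$
Since $-E(u(t))\le G(B)\le\Lambda(N)^2$, we get (2.6).

Write $\max H[u(s)]=G(a)$. To prove (2.7), we may assume that $G(a)$ exceeds both $2\|u_t(s)\|^2$ and $4\sup H[w]$. Lemma 2 then gives $H[u(s)]>H[w(s)]$ everywhere. By Lemma 1 and (2.5), $Z(u(s))\le2N$. Some nodal interval thus has length at least $1/N$, and Lemma 2 gives $\gamma(a)\le CN^2$. This proves (2.7).

We have $\gamma\le C(1+G)$ and $G(\|u\|_\infty)\le\max H[u]$. For fixed $N$, the estimates (2.2), (2.6) and (2.7) therefore bound $y$ and $\sup_{[0,t]}\|u^y\|_\infty$ uniformly on $\mathcal K$. Admissibility passes to uniform limits of functions vanishing at $0$ and $1$. So $\mathcal K$ is closed, by continuous dependence on the data. ∎

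### Step 3 .- The oscillations spread over the whole interval

**Lemma 5 .-** *Let $(S,y)\in\mathcal K$ and $u=u^y$. There is $t_o\in(0,S/2)$ such that*
$$
\Lambda(c_1N)^2\le H[u(t_o)]\le\Lambda(C_1N)^2\quad\text{on }\mathbb T .\tag{2.8}
$$

*Proof.* For $z\in C^1([0,1])$, let
$$
W_a(z)=\int_\Omega\Theta_a'(z)\,|z'|\,dx\in[0,\infty]
$$
be the total variation of $\Theta_a\circ z$. If $H[z]\le G(a)$ everywhere, then $W_a(z)\le1$.

By (1.2) and (2.4), we can fix $a_o$ such that, for all $a\ge a_o$,
$$
2ae^{-\gamma(a)T'/6}<1,\qquad\ell(a)\le1,\qquad G(a)\ge\max H[w_o].\tag{2.9}
$$
Each bump contributes at most $\ell(a)$ to $W_a$. Thus
$$
W_a(u(0))\le N\ell(a)+1\qquad\text{for }a\ge a_o.\tag{2.10}
$$

Set $\kappa=\pi(2^{p-1}p)^{1/2}$. We claim that
$$
W_a(u(t))\ge(N-1)\ell(a)-\kappa\qquad\text{for }a\ge a_o,\quad0\le t\le S/2.\tag{2.11}
$$
Let $\Psi$ be the wave equal to $\varphi_a(\kappa x-\alpha)$ at time $t$. Its width $l=\ell(a)/\kappa$ satisfies $l^2\gamma(2a)\le1$. By Lemma 3 and (2.9), $\|\Psi(S)\|_\infty<1$. Since $u(S)$ is admissible, $u(S)-\Psi(S)$ has at least $N-1$ zeros in $\Omega$.

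For almost every $\alpha$, the wave $\Psi$ never vanishes at $x=0$ or $x=1$. By the Sturm theorem on $[0,1]$, the function $u(t)-\Psi(t)$ then has at least $N-1$ zeros. At each of them,
$$
\alpha\equiv\kappa x-\Theta_a(u(x,t))\quad\text{or}\quad\alpha\equiv\kappa x+\Theta_a(u(x,t))-\ell(a)\pmod{2\ell(a)} .
$$
By Banach's indicatrix formula, the total variation of a continuous function is the integral of its number of preimages. Integrating over $\alpha\in(0,2\ell(a))$, we obtain $2\ell(a)(N-1)\le2(\kappa+W_a(u(t)))$. This is (2.11).

So $W_a$ loses at most $\kappa+2$, whatever $N$ is. We turn this into a bound on the dissipation. Let $\rho\ge0$ be smooth with compact support in $(G(a_o),\infty)$, and put
$$
\mathcal L(s,v)=v\int_0^v\rho\left(\tfrac12\xi^2+G(s)\right)d\xi-\int_0^{v^2/2+G(s)}\rho(\nu)\,d\nu .
$$
Then $\mathcal L_{vv}=\rho(\frac12v^2+G(s))$ and $\mathcal L_s-v\mathcal L_{vs}=-g(s)\mathcal L_{vv}$. An integration by parts gives
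$$
\frac d{dt}\int_\Omega\mathcal L(u,u_x)\,dx=-\int_\Omega\rho(H[u])\,u_t^2\,dx .
$$
Using $|v|\le\xi$ in the integral over $\xi>|v|$, we also find
$$
0\le|v|\int_0^\infty\rho\left(\tfrac12\xi^2+G(s)\right)d\xi-\mathcal L(s,v)\le\|\rho\|_{L^1}.
$$
The substitution $G(a)=\frac12\xi^2+G(s)$ turns the last integral into $\int_0^\infty\rho(G(a))g(a)\Theta_a'(s)\,da$. With (2.10) and (2.11), this yields
$$
\begin{aligned}
\int_0^{S/2}\!\!\int_\Omega\rho(H[u])u_t^2
&\le\int_0^\infty\rho(G(a))g(a)\left[W_a(u(0))-W_a(u(S/2))\right]da+\|\rho\|_{L^1}\\
&\le(\kappa+3)\|\rho\|_{L^1}.
\end{aligned}\tag{2.12}
$$

Write $H=H[u]$. Since $H_x=u_xu_t$, we have $|\partial_x\ln H|^2\le2u_t^2/H$. For $G(a_o)<\nu_1<\nu_2$, let $\rho$ increase to $\nu^{-1}1_{(\nu_1,\nu_2)}(\nu)$ in (2.12). We get
$$
\int_0^{S/2}\!\!\int_{\Omega\cap\{\nu_1<H<\nu_2\}}|\partial_x\ln H|^2\,dx\,dt\le2(\kappa+3)\ln\frac{\nu_2}{\nu_1}.\tag{2.13}
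$$

Choose $a\geq a_o$ with $(N-1)\ell(a)=\kappa+2$, and set
$$
\nu_2=G(a),\qquad\nu_1=\nu_2\,e^{-48(\kappa+3)/T'} .
$$
By (2.4), $\nu_1\ge\Lambda(c_1N)^2$ for some $c_1>0$. By (2.11), $W_a(u(t))\ge2$, so $\max_xH>\nu_2$ for every $t\le S/2$.

At a time when $\min_xH\le\nu_1$, the inner integral in (2.13) is therefore at least $\ln^2(\nu_2/\nu_1)$. The set of such times has measure at most $T'/24\le S/8$. By (2.6), $\|u_t\|^2\le8\Lambda(CN)^2/S$ outside another set of measure at most $S/8$. Any $t_o\in(0,S/2)$ outside these two sets satisfies (2.8), the upper bound coming from (2.7). ∎

### Step 4 .- The shape of the state at time $S$

**Lemma 6 .-** *There are $C_2,C_3\ge1$ such that, for $(S,y)\in\mathcal K$ and $z=u^y(S)$:*

*(a) $z$ has exactly $N-1$ zeros in $\Omega$, which delimit nodal intervals $I_1,\dots,I_N$;*

*(b) for each $j$, the set $\{x\in I_j:|z(x)|\le b\}$ has measure at most $C_2/N$;*

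*(c) $\|z'\|_\infty\le C_3NB$.*

*Proof.* Write $u=u^y$, and let $t_o$ be given by Lemma 5.

(a) By (2.8), Lemma 1 and (2.5), we have $Z(u(t_o))\le2N$. Hence $Z(z)\le2N$, and admissibility gives equality.

(b) We compare $u$ with a wave that oscillates more slowly. Let $k=\lfloor c_1N/(\pi\sqrt p)\rfloor$, and choose $a$ with $\ell(a)=1/k$. By (2.4), $b<a\le A(c_1N)$.

Consider the waves equal to $\theta\varphi_a$ at time $t_o$, with $0<\theta\le1$. They are bounded by $a$. By continuity in $\theta$, their amplitude at time $S$ takes every value $b'\in(0,b)$. Let $\Psi$ be any translate in $x$ of the wave corresponding to $b'$. Since $H[\Psi(t_o)]\le G(a)<H[u(t_o)]$, Lemma 1 and the Sturm theorem give $Z(z-\Psi(S))\le2N$.

The sign of $z-\Psi(S)$ alternates at the $2N$ points $\pm\xi_j$ of $\mathbb T$. So this function has exactly one zero between two consecutive such points $\xi<\xi'$. Assume for instance that $z(\xi)<0<z(\xi')$.

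Suppose that $x_1,x_2\in(\xi,\xi')$ satisfy $|z(x_i)|<b$ and $x_2-x_1\ge1/k$. Take $b'$ larger than both $|z(x_i)|$. First place a minimum of $\Psi(S)$ at $x_1$. The unique zero then lies to the left of $x_1$, so $z>-b'$ on $[x_1,\xi']$. Next place a minimum at $x_2-1/k$, which puts a maximum at $x_2$. Then $z-\Psi(S)$ has the signs $-,+,-,+$ at $\xi$, $x_2-1/k$, $x_2$, $\xi'$. This is a contradiction.

Thus $\{|z|<b\}\cap(\xi,\xi')$ has diameter at most $1/k$. Each $I_j$ meets only two such arcs. Finally, the set $\{|z|=b\}$ is finite. This follows from the Sturm theorem, applied to the difference between $u$ and the spatially constant free solutions equal to $\pm b$ at time $S$. The measure in (b) is therefore at most $2/k$.

(c) We now use a wave that oscillates faster. Define $a'$, and new values of $k$ and $a$, by
$$
G(a')=2\Lambda(C_1N)^2,\qquad k=\left\lceil\gamma(2a')^{1/2}\right\rceil,\qquad\ell(a)=1/k .
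$$
Then $k\le CN$ and $a>a'>2B$. For $a'/a\le\theta\le1$, the inequality $g(\theta s)\le\theta g(s)$, valid for $s\ge0$, gives
$$
H[\theta\varphi_a]=\theta^2\left(G(a)-G(\varphi_a)\right)+G(\theta\varphi_a)\ge G(\theta a)>\max H[u(t_o)] .\tag{2.14}
$$
Let $\Psi$ be the wave equal to $\theta\varphi_a$ at time $t_o$. Its amplitude at time $S$ is $a$ when $\theta=1$. It is less than $1$ when $\theta=a'/a$, by Lemma 3 and (2.9). We fix $\theta$ so that $\|\Psi(S)\|_\infty=2B$.

Let us show that $\|\Psi_x(S)\|_\infty\le CkB$. On $(0,1/k)$, the function $\theta\varphi_a$ is a stationary supersolution. Hence $\Psi_t\le0$ there, and $\Psi(S)$ is concave. It is also symmetric about the midpoint, so its maximal slope is attained at $0$.

Let $U$ be the image of $\Psi(S-k^{-2})$ under the Dirichlet heat semigroup of $(0,1/k)$ at time $k^{-2}$. Since $0\le\gamma(\Psi)\le p\pi^2k^2$, we have $U\le\Psi(S)\le e^{p\pi^2}U$. By its sine expansion, the heat kernel at that time lies between two positive absolute multiples of $k\sin(\pi kx)\sin(\pi kx')$. Therefore $\Psi(x,S)\le CB\sin(\pi kx)$ on $(0,1/k)$, which gives the bound on the slope.

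By (2.14), Lemma 1 and the Sturm theorem, $Z(z-\Psi(S))\le2k$ for every translate of $\Psi$. Since $|z|\le B$, there is exactly one zero between two consecutive extrema of $\Psi(S)$.

Suppose that $z'(x_o)<-\|\Psi_x(S)\|_\infty$. Translate $\Psi$ so that $\Psi(x_o,S)=z(x_o)$, with $x_o$ between a maximum and the next minimum. On that arc, $z-\Psi(S)$ passes from negative to positive values, but has a negative derivative at its zero $x_o$. It thus has at least three zeros there, a contradiction. Positive slopes are treated in the same way. ∎

### Step 5 .- Prescribing the low frequencies by the Brouwer degree

We now fix
$$
R=6C_2C_3,\qquad\mu=\frac{2C_2b}N,\qquad m=\left\lfloor\frac N{40\pi C_2}\right\rfloor .
$$

**Lemma 7 .-** *For every continuous $z_d$ with $\|z_d\|_\infty\le b/4$, there is $y$ such that $(S,y)\in\mathcal K$ and $\|P_m(u^y(S)-z_d)\|\le N^{-5/2}$.*

*Proof.* We first define the heights of the oscillations. Let $(t,y)\in\mathcal K$ and $z=u^y(t)$. The function $z-w(t)$ changes sign exactly $N-1$ times in $\Omega$. Hence there are $0=x_0<\dots<x_N=1$ such that
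$$
(-1)^{j-1}z\ge-2r>-b/2\quad\text{on }[x_{j-1},x_j].
$$
The set $\{|z|\ge b\}$ thus consists of exactly $N$ consecutive groups of alternating signs, one in each of these intervals. Let $Y_j(t,y)\in[b,B]$ be the maximum of $|z|$ on the $j$-th group, or equivalently on $[x_{j-1},x_j]$.

The same intervals separate the groups of any admissible function within uniform distance $b/2$ of $z$. So $Y=(Y_1,\dots,Y_N)$ is continuous on $\mathcal K$.

The set
$$
\mathcal U=\left\{(t,y)\in\mathcal K:\ b<Y_j(t,y)<B\text{ for all }j\right\}
$$
is relatively open in $[0,S]\times\mathbb R^N$. By Lemma 4, its closure is compact and contained in $\mathcal K$. At each point of $\overline{\mathcal U}\setminus\mathcal U$, some $Y_j$ equals $b$ or $B$. Its section at $t=0$ is the cube $(b,B)^N$, on which $Y(0,y)=y$. Let $y^*$ be the centre of this cube. The homotopy invariance of the degree, for a varying domain, gives
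$$
\deg\left(Y(S,\cdot)-y^*,\,\mathcal U_S,\,0\right)=1,\tag{2.15}
$$
where $\mathcal U_S$ is the section at $t=S$.

Let $\operatorname{sat}(s)=\max(-1,\min(s,1))$. For $(S,y)\in\mathcal K$ and $z=u^y(S)$, define
$$
Q=P_m(z-z_d),\qquad\zeta=z_d-\frac b4\operatorname{sat}(N^6Q),\qquad\Phi_j(y)=(-1)^{j-1}\int_{I_j}(z-\zeta)\,dx-\mu .
$$
By Lemma 6(a), $z$ always has $N-1$ zeros in $\Omega$, and each is a change of sign. These zeros therefore depend continuously on $y$, and so does $\Phi$. Note that $Y_j=\max_{I_j}|z|$.

Since $|\zeta|\le b/2$, Lemma 6(b) gives
$$
\int_{I_j}|\zeta|\le\frac12\int_{I_j}|z|+\frac\mu4,\qquad\text{hence}\qquad\Phi_j\ge\frac12\int_{I_j}|z|-\frac54\mu .\tag{2.16}
$$
If $Y_j=B$, then Lemma 6(c) gives $\int_{I_j}|z|\ge B/(C_3N)=3\mu$, so $\Phi_j>0$. If $Y_j=b$, then Lemma 6(b) gives $|I_j|\le C_2/N$, so $\Phi_j\le\frac34\mu-\mu<0$.

The linear homotopy between $\Phi$ and $Y(S,\cdot)-y^*$ thus has no zero on $\partial\mathcal U_S$. By (2.15), there is $y\in\mathcal U_S$ with $\Phi(y)=0$.

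For this $y$, (2.16) gives $\int_{I_j}|z-\zeta|\le4\mu$. At the successive zeros of $z$, the primitive $X(x)=\int_0^x(z-\zeta)$ takes alternately the values $0$ and $\mu$. Hence $|X|\le5\mu$.

We use the inequality $s\operatorname{sat}(N^6s)\ge|s|-N^{-6}$, and Bernstein's inequality $\|Q'\|_{L^1}\le\pi m\|Q\|_{L^1}$ for trigonometric polynomials. They give
$$
\|Q\|^2+\frac b4\left(\|Q\|_{L^1}-N^{-6}\right)\le\int_\Omega(z-\zeta)Q=-\int_\Omega XQ'\le5\pi\mu m\|Q\|_{L^1}\le\frac b4\|Q\|_{L^1}.
$$
Therefore $\|Q\|^2\le bN^{-6}/4\le N^{-5}$. ∎

### Step 6 .- The control and its cost

We finish the proof of the Proposition. Let $e^{t\Delta}$ be the Dirichlet heat semigroup of $\Omega$. Take
$$
\tau=\frac{4\ln N}{\pi^2m^2},\qquad S=\frac{2T'}3-\tau,\qquad n=\left\lfloor\frac m{4\sqrt p}\right\rfloor,\qquad z_d=e^{-\tau\Delta}P_nu_d .
$$
This choice is allowed because $C_2$, and hence $m$, does not depend on $S$. For large $N$,
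$$
\|z_d\|_\infty\le\|z_d'\|\le Me^{\pi^2n^2\tau}\le MN^{1/(4p)}\le b/4 .
$$
Let $y$ be given by Lemma 7. Write $z=u^y(S)$ and $Q=P_m(z-z_d)$, so that $z=z_d+Q+(I-P_m)z$.

By (2.1), $g(2B)\le CN^{1/2}$. By (2.2), $u^y$ then exists up to time $S+\tau$ and is bounded by $2B$ on $[S,S+\tau]$. Duhamel's formula gives, for large $N$,
$$
\|u^y(S+\tau)-P_nu_d\|_\infty\le\sqrt{2m}\,\|Q\|+2B\sum_{j>m}e^{-\pi^2j^2\tau}+\tau g(2B)\le CN^{-3/2}\ln N\le\frac1N .
$$
Since $S+\tau=2T'/3$, it remains to go exactly from $u_o$ to $u^y(0)$ in time $T'/3$. The control is zero afterwards.

Let $\eta$ be smooth, with $\eta(0)=0$ and $\eta(t)=1$ for $t\ge T'/6$. Put
$$
\tau_j=\frac1{N^2+\gamma(y_j)},\qquad\eta_j(t)=\max\left(0,\ 1-\frac{T'/3-t}{\tau_j}\right).
$$
For $0\le t\le T'/3$, define
$$
u=(1-\eta\chi)\,\bar u+\sum_{j=1}^N(-1)^{j-1}\eta_j\,y_j\beta_j,\qquad h=u_t-u_{xx}-g(u).
$$
Then $u(0)=u_o$, $u(T'/3)=u^y(0)$, and $h$ is supported in $\omega$.

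The terms of $u$ have disjoint supports. The first one contributes to $\|h\|_{L^2}^2$ a constant independent of $N$. The support of $\eta_j\beta_j$ has measure at most $\tau_j/N$, and $|h|\le C|y_j|/\tau_j$ on it. By (2.1) and (2.6),
$$
\|h\|_{L^2}^2\le C+\frac CN\sum_{j=1}^Ny_j^2\left(N^2+\gamma(y_j)\right)\le\Lambda(CN)^2 .
$$
The Proposition and assertion (i) are proved.

### Step 7 .- The lower bound

We show that a cheap control cannot produce many oscillations away from $\omega$. The two assumptions of (ii) will be called the *power case* and the *logarithmic case*.

Fix an interval $J\subset\Omega$ at distance $d>0$ from $\omega$. Set
$$
c_o=\frac{|J|}{8\pi^2},\qquad\lambda=\left\lfloor\frac{c_oM}\varepsilon\right\rfloor,\qquad u_d(x)=\frac M{\pi\lambda}\sin(\pi\lambda x).
$$
For large $\lambda$, the interval $J$ contains at least $|J|\lambda/4$ disjoint open periods of $u_d$. If a continuous function $z$ has no zero on one of them, this period contributes at least $2M/(\pi\lambda)^2$ to $\int_J|z-u_d|$. Hence
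$$
\|z-u_d\|_{L^1(J)}\le\frac{2c_oM}\lambda\quad\Longrightarrow\quad z\text{ has at least }\frac{|J|\lambda}8\text{ zeros in }J.\tag{2.17}
$$

Let $\delta\in(0,1)$, $k=\lfloor\delta\lambda\rfloor$ and $A=A(k)$. Put $D=\Lambda(k)^2$ in the power case and $D=\Lambda(k)$ in the logarithmic case. Suppose that
$$
\|h\|_{L^2}^2\le D,\qquad\|u(T)-u_d\|\le\varepsilon .
$$
We shall reach a contradiction for a small fixed $\delta$ and all large $\lambda$. This proves (ii). Indeed, in the logarithmic case $A(k)=\exp(k^{2/q})-1$, so $\Lambda(k)^{1/2}\ge\Lambda(ck)$.

Below, the constants do not depend on $\delta$, $\lambda$ or $h$, and $\lambda$ is large in terms of $\delta$. We extend $h$ by zero outside $\omega$, and set
$$
L=\ln(A\lambda^2),\qquad\tau=\frac L{k^2},\qquad\sigma=\frac1{\lambda^2D}\le\tau .
$$
We have $L=O(\ln k)$ in the power case and $L=O(k^{2/q})$ in the logarithmic case. Since $q>2$, in both cases
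$$
L=o(1/\tau).\tag{2.18}
$$

*Energy estimates.* Let $\Gamma(s)=sg(s)-2G(s)\ge0$. In the power case, $\Gamma\ge(p_o-1)G$. In the logarithmic case, $\Gamma'(s)\ge cs$ for $s\ge1$. So $|g|\le C(1+\Gamma)$ in both cases.

The solution belongs to $H^1(0,T;L^2)\cap L^2(0,T;H^2)$ and satisfies
$$
\frac d{dt}E(u)\le-\frac12\|u_t\|^2+\frac12\|h\|^2,\qquad\frac12\frac d{dt}\|u\|^2=-2E(u)+\int_\Omega\Gamma(u)+\int_\Omega hu .\tag{2.19}
$$
The first relation gives $E(u)\le2D$.

Let $\sigma\le\theta\le T$ and $X=\sup_{[T-\theta,T]}\|u\|$. We have $\|u(T)\|^2\le C\lambda^{-2}\le C\theta D$. Integrating the second relation backwards from $T$, we obtain $X^2\le C\theta D+2X\sqrt{\theta D}$. Hence $X^2\le C\theta D$, and the same relation gives
$$
\sup_{[T-\theta,T]}\|u\|^2+\int_{T-\theta}^T\left(\int_\Omega\Gamma(u)\,dx+2D-E(u)\right)dt\le C\theta D .\tag{2.20}
$$
Take $\theta=\sigma$. Then $E(u)\ge-CD$ at some time in $[T-\sigma,T]$. From (2.19) and (2.20) we deduce
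$$
\int_0^{T-\sigma}\|u_t\|^2dt\le CD,\qquad\int_{T-\sigma}^T\int_\Omega|g(u)|\le C\lambda^{-2}.\tag{2.21}
$$

We claim that, for some $t_1\in[T-3\tau,T-2\tau]$,
$$
\|u_x(t_1)\|\le CkA,\qquad\int_{t_1}^{T-\sigma}\gamma(\|u\|_\infty)\,dt=o(1/\tau).\tag{2.22}
$$

In the power case, (2.20) with $\theta=3\tau$ gives $\int_{T-3\tau}^T\int_\Omega H[u]\le C\tau D$. This provides $t_1$. By (2.3),
$$
G(\|u\|_\infty)\le2\int_\Omega H[u]+\|u_t-h\|^2 ,
$$
so $\int_{t_1}^{T-\sigma}G(\|u\|_\infty)\,dt\le CD$ by (2.21). By (2.1), $\gamma(s)\le L^{p-1}k^2+(p+1)G(s)/(AL)^2$ for all $s$. The integral in (2.22) is therefore at most $3L^p+Ck^2/L^2=o(k^2/L)$.

In the logarithmic case, (2.20) with $\theta=T$ gives $\|u\|^2\le CD$. Since $\gamma(s)\le C(1+|s|)$,
$$
\|u_x\|^2\le4D+\gamma(\|u\|_\infty)\|u\|^2\le CD\,(1+\|u_x\|).
$$
Thus $\|u\|_\infty\le\|u_x\|\le CD=CkA$ at all times. The integral in (2.22) is then at most $C\tau k^2=CL$, and (2.18) applies.

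*A wave with few intersections.* Let $z=u(t_1)$. Banach's formula, used as for (2.11) with $\arcsin(\cdot/a)$ in place of $\Theta_a$, gives
$$
\int_0^{2\pi}Z\left(z-a\sin(\pi kx-\alpha)\right)d\alpha\le2\int_{\mathbb T}\left(\pi k+\frac{|z'|\,1_{|z|<a}}{\sqrt{a^2-z^2}}\right)dx .
$$
For every $s$, the mean of $1_{|s|<a}(a^2-s^2)^{-1/2}$ over $a\in[A/4,A/2]$ is at most $8/A$. By (2.22), there are thus $a\in[A/4,A/2]$ and $\alpha$ such that
$$
Z\left(u(t_1)-a\sin(\pi kx-\alpha)\right)\le Ck .\tag{2.23}
$$
Let $\Psi$ be the wave equal to $a\sin(\pi kx-\alpha)$ at time $t_1$. By Lemma 3, $|\Psi|\le Ae^{-k^2(t-t_1)}$. In particular, $|\Psi|\le\lambda^{-2}$ for $t\ge T-\sigma$.

*Conclusion.* Define $V=(g(u)-g(\Psi))/(u-\Psi)$ for $t<T-\sigma$, with the value $g'(u)$ where $u=\Psi$. Set $V=0$ for $t\ge T-\sigma$. Since $0\le g'\le p\gamma$, (2.18) and (2.22) give
$$
\int_{t_1}^T\|V\|_\infty\,dt=o(1/\tau).
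$$
On $\mathbb T\times(t_1,T)$, write $u-\Psi=v_1+v_2+v_3$, where
$$
\begin{array}{ll}
(\partial_t-\partial_{xx}-V)\,v_1=0,&v_1(t_1)=u(t_1)-\Psi(t_1),\\
(\partial_t-\partial_{xx}-V)\,v_2=h,&v_2(t_1)=0,\\
(\partial_t-\partial_{xx}-V)\,v_3=(g(u)-g(\Psi))\,1_{t>T-\sigma},&v_3(t_1)=0 .
\end{array}
$$
By (2.21), $\|v_3(T)\|_{L^1}\le C\lambda^{-2}$.

At distances at least $d$ and times at most $3\tau$, the heat kernel of $\mathbb T$ is at most $Ce^{-d^2/(24\tau)}$. Also $\lambda^2\sqrt D\le e^{2L}$. By (2.18), on $J$ we have
$$
|v_2(T)|\le C\sqrt D\,\exp\left(o(1/\tau)-\frac{d^2}{24\tau}\right)\le\lambda^{-2}.
$$

It follows that $\|v_1(T)-u_d\|_{L^1(J)}\le\varepsilon+C\lambda^{-2}\le2c_oM/\lambda$. By (2.17), $v_1(T)$ has at least $|J|\lambda/8$ zeros. By the Sturm theorem and (2.23), it has at most $Ck\le C\delta\lambda$ zeros. This is impossible for small $\delta$, and the Theorem is proved. ∎

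**Remark .-** The same targets show that $\mathcal C(\varepsilon)\ge e^{c/\varepsilon}$ when $f=0$ and $\overline\omega\neq[0,1]$. In that case $u(T)$ extends holomorphically to a fixed complex neighbourhood of $J$, where it is bounded by $C(1+\|h\|_{L^2})$. If $\|u(T)-u_d\|\le\varepsilon$, then $u(T)$ has at least $c\lambda$ zeros in $J$, and its maximum modulus on $J$ is at least $c/\lambda$. Jensen's formula then gives $\|h\|_{L^2}\ge e^{c\lambda}$. So, as $\varepsilon\to0$, every equation covered by (ii) is cheaper to control than the linear one.

**Remark .-** The proof relies on the dimension being one and on $g$ being odd. It does not apply to the slowly growing nonlinearities of [P2]. For $g(s)=s\ln^q(1+|s|)$ with $1<q\le2$, assertion (i) holds, but we do not claim that it is optimal.
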